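\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vt}{\vartheta}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\toL}{\stackrel{\mathcal{L}}{\longrightarrow}}
\newcommand{\toasP}{\stackrel{a.s.(P)}{\longrightarrow}}

\begin{document}

\title{A short proof of bootstrap consistency for goodness-of-fit tests for generalized Poisson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batsidis, Milo\v{s}evi\'c and Jim\'enez-Gamero proposed goodness-of-fit tests for generalized Poisson distributions and justified their calibration by a parametric bootstrap. This note gives a short proof of their bootstrap theorem and of the two limit theorems that accompany it. The statistic is written as a smooth function of the empirical probabilities and the parameter estimator, and a coupling reduces the problem to the central limit theorem for independent and identically distributed summands. No covariance is computed and no limit theorem for triangular arrays is needed. Two of the original conditions on the estimator turn out to be superfluous.
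\end{abstract}

\section{Introduction}

Observed counts are often too dispersed, or contain too many zeros, to be described by a Poisson law. Two classical remedies are the Katz and the Compound Poisson families. Meintanis \cite{Meintanis} treated both as instances of the generalized Poisson (GP) distributions, which are defined by a linear differential equation for the probability generating function (pgf), and used that equation to test goodness of fit. Batsidis et al.\ \cite{BMJ}, adapting an idea of Nakamura and P\'erez-Abreu \cite{NPA}, proposed tests based on the power series coefficients of the empirical version of the equation. Their main theoretical result, Theorem 6 in \cite{BMJ}, is that a parametric bootstrap consistently estimates the null distribution of these statistics.

The proof in \cite{BMJ} rests on the central limit theorem for triangular arrays in Hilbert spaces of Kundu et al.\ \cite{Kundu}. To apply it, the covariance kernel of the linearized statistic is calculated, its trace is split into five types of terms, each type is shown to be continuous in the parameter, and a Lindeberg condition is checked. Recent work on other families also goes through a central limit theorem for arrays (see Ebner and Hlubinka \cite{EH} for the Zeta law, and Bhati et al.\ \cite{BEK} for the Pareto law). We know of no other proof of the theorem of \cite{BMJ}.

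Here those calculations are avoided by passing to the limit before the statistic is formed. The empirical probabilities and the estimator are, up to a negligible term, the sample mean of a random element with squared norm $1+X^2+|\psi(X)|^2$, where $\psi$ is the influence function of the estimator. Under a quantile coupling, convergence of the mean of this one scalar allows the bootstrap summands to be replaced with summands having a fixed law. A one-line convolution identity then transfers the limit to the statistic. We also prove that the limit law has no atoms. This is needed for the uniform convergence of distribution functions, and is not discussed in \cite{BMJ}.

The tools are classical. The coupling bound is the Mallows distance argument of Bickel and Freedman \cite[Section 8]{BF}. Couplings were used to bootstrap degenerate $U$- and $V$-statistics by Dehling and Mikosch \cite{DM} and by Leucht and Neumann \cite{LN}, whose approach is the closest to ours. The reduction of a parametric bootstrap to deterministic sequences of parameters is standard (see Henze \cite{Henze} for count data). Lemma \ref{delta} below is an instance of the uniform delta method (cf.\ van der Vaart \cite[Theorem 3.8]{vdV}), and Buchmann and Gr\"ubel \cite{BG} linearized functionals of the empirical law of a Compound Poisson sample. The contribution of this note is the reduction that makes these tools sufficient. No result of \cite{BMJ} is used.

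Section \ref{stat} writes the statistics in terms of convolutions. Section \ref{limits} states the three limit theorems and compares their hypotheses with the original ones. Section \ref{special} discusses particular families and weights, and Section \ref{concl} concludes. The proofs are collected in the Appendix.

We close this section with the notation. Sequences are indexed by $\mathbb{N}_0=\{0,1,\ldots\}$, and $e_x$ is the sequence with a one in position $x$ and zeros elsewhere. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $l^1$ and $l^2$, $|\cdot|$ for the Euclidean norm, and $l^2_w$ for the Hilbert space with norm $\|u\|_w^2=\sum_k w_ku_k^2$. We also set
\[
(b*u)_k=\sum_{i=0}^k b_iu_{k-i},\qquad (Du)_k=(k+1)u_{k+1}.
\]
Limits refer to $n\to\infty$, $\toL$ stands for convergence in law, and $I(\cdot)$ is an indicator. A statement containing $\toasP$ is to be read either with almost sure convergence throughout or with convergence in probability throughout.

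\section{The test statistics}\label{stat}

Let $\Theta\subseteq\mathbb{R}^m$, and for $\theta\in\Theta$ let $G(t;\theta)=\sum_{k\ge0}q_k(\theta)t^k$ be a known function without zeros in $[0,1]$ (it is called $G_{21}$ in \cite{BMJ}). Put $\vt=(\lambda,\theta)$, with $\lambda>0$. A count variable $X$ with finite mean has the law $GPD(\vt)$ if its pgf satisfies
\begin{equation}\label{ode}
g'(t)=\lambda G(t;\theta)g(t),\quad g(1)=1,\qquad\text{that is,}\qquad
g(t)=\exp\Big\{-\lambda\int_t^1G(s;\theta)\,{\rm d}s\Big\}.
\end{equation}
Let $p(\vt)$ be the probability mass function (pmf) of this law, and let $P_\vt$ and $E_\vt$ refer to sampling from it. With $q(\theta)=(q_k(\theta))_{k\ge0}$ and $a(\vt)=\lambda q(\theta)$, comparing coefficients turns the differential equation into
\begin{equation}\label{rec}
Dp(\vt)=a(\vt)*p(\vt).
\end{equation}

The null hypothesis $H_0$ is that the independent and identically distributed (iid) observations $X_1,\ldots,X_n$ come from $GPD(\vt)$ for some $\vt$. Let $\hat p=n^{-1}\sum_{i=1}^ne_{X_i}$ be their empirical pmf and let $\hat\vt=(\hat\lambda,\hat\theta)$ be an estimator. The statistics of \cite{BMJ} measure by how much $\hat p$ violates \eqref{rec}:
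\[
S_{n,w}=\|\hat d\|_w^2,\qquad \hat d=D\hat p-a(\hat\vt)*\hat p .
\]
Throughout, the weights satisfy $0<w_k\le M$ for some constant $M$.

\section{Asymptotic properties of the test statistics}\label{limits}

From now on $\vt=(\lambda,\theta)$ is a fixed point. We write $\partial_0=\partial/\partial\lambda$ and $\partial_j=\partial/\partial\theta_j$, $1\le j\le m$, and apply these operators to sequences term by term.

\begin{assump}\label{A1}
The functions $q_k$ have first order partial derivatives in a neighborhood of $\theta$, and:
\begin{enumerate}\itemsep=0pt
\item[(i)] $q(\theta)\in l^1$.
\item[(ii)] $\partial_jq(\theta)\in l^1$, $1\le j\le m$.
\item[(iii)] For some neighborhood $\mathcal N$ of $\theta$, $\sum_k|q_k(\theta_k)-q_k(\theta)|<\infty$ for all choices of points $\theta_k\in\mathcal N$.
\item[(iv)] If $\sup_k|\theta_{kn}-\theta|\to0$, then $\sum_k|q_k(\theta_{kn})-q_k(\theta)|\to0$ and $\sum_k|\partial_jq_k(\theta_{kn})-\partial_jq_k(\theta)|\to0$, $1\le j\le m$.
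\item[(v)] If $\theta_n\to\theta$, then $\sum_kk|q_k(\theta_n)-q_k(\theta)|\to0$.
\end{enumerate}
\end{assump}

This is Assumption 1 of \cite{BMJ}, with parts (iii) and (v) weakened. The first result gives the limit of the statistic for an arbitrary population.

\begin{theorem}\label{power}
Let $X_1,\ldots,X_n$ be iid with pmf $p$ and finite mean, and suppose that $\hat\vt\toasP\vt$. Suppose that Assumption \ref{A1} (i) holds, together with either (iv), or (iii) and the continuity of each $q_k$ at $\theta$. Then
\[
S_{n,w}\toasP\eta=\|Dp-a(\vt)*p\|_w^2 .
\]
\end{theorem}

This is Theorem 4 of \cite{BMJ}, where a finite second moment is required and the continuity of $q_k$ is implicit in a Taylor expansion. If $\eta=0$, the pgf of the data solves \eqref{ode}, so $\eta>0$ under every alternative. To describe the null behavior, the estimator is taken to be asymptotically linear.

\begin{assump}\label{A2}
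There is a function $\psi=(\psi_0,\ldots,\psi_m)$, with $E_\vt\psi(X;\vt)=0$ and $E_\vt|\psi(X;\vt)|^2<\infty$, such that under $P_\vt$
\[
\sqrt n(\hat\vt-\vt)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i;\vt)+o_P(1).
\]
\end{assump}

\begin{theorem}\label{null}
Let $X_1,\ldots,X_n$ be iid from $GPD(\vt)$, with $E_\vt X^2<\infty$. Under Assumption \ref{A1} (i), (ii), (iv) and Assumption \ref{A2},
\[
nS_{n,w}\toL\|Z\|_w^2,
\]
where $Z$ is the centered Gaussian element of $l^2_w$ having the same covariance as $Y(X)$, and
\[
Y(x)=\phi(x)+\sum_{j=0}^m\psi_j(x;\vt)\mu_j,\qquad
\phi(x)=De_x-a(\vt)*e_x,\qquad \mu_j=-\partial_ja(\vt)*p(\vt).
\]
\end{theorem}

This is Theorem 5 of \cite{BMJ}. Since the limit depends on $\vt$, critical values are obtained by resampling. Given the data, draw an iid sample of size $n$ from $GPD(\hat\vt)$ and recompute from it both the estimator and the statistic. Call the result $S^*_{n,w}$, and let $P_*$ denote probability conditional on the data. The expansion of the estimator is now required to be stable under small changes of the parameter.

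\begin{assump}\label{A3}
The law $GPD(\vt')$ exists for all $\vt'$ near $\vt$, and for every sequence $\vt_n\to\vt$:
\begin{enumerate}\itemsep=0pt
\item[(i)] $E_{\vt_n}\psi(X;\vt_n)=0$ and, for iid samples $X_{n1},\ldots,X_{nn}$ from $GPD(\vt_n)$,
\[
\sqrt n(\hat\vt-\vt_n)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_{ni};\vt_n)+o_P(1).
\]
\item[(ii)] $E_{\vt_n}|\psi(X;\vt_n)|^2\to E_\vt|\psi(X;\vt)|^2<\infty$.
\item[(iii)] $\psi(k;\vt_n)\to\psi(k;\vt)$ for each $k\in\mathbb N_0$.
\end{enumerate}
\end{assump}

All of this is contained in Assumption 3 of \cite{BMJ}. That assumption also requires the convergence of $E_{\vt_n}\{X\psi(X;\vt_n)\}$, and a Lindeberg condition for $\psi$ under $P_{\vt'}$, uniformly over $\vt'$ in an open neighborhood of $\vt$ (in particular, these laws exist). Neither condition is needed here. The following statement therefore includes Theorem 6 of \cite{BMJ}.

\begin{theorem}\label{boot}
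Let $X_1,\ldots,X_n$ be iid with any law on $\mathbb N_0$, and suppose that $\hat\vt\toasP\vt$, where $E_\vt X^2<\infty$. Under Assumption \ref{A1} (i), (ii), (iv), (v) and Assumption \ref{A3}, the distribution function $K$ of $\|Z\|_w^2$ is continuous, and
\[
\sup_{x\in\mathbb R}\big|P_*(nS^*_{n,w}\le x)-P_\vt(nS_{n,w}\le x)\big|\toasP0 .
\]
\end{theorem}

Let $\alpha\in(0,1)$, and consider the test that rejects when $nS_{n,w}\ge c^*_n$, the upper $\alpha$ point of the conditional law of $nS^*_{n,w}$. By Theorems \ref{null} and \ref{boot}, $K(c_n^*)\to1-\alpha$ in probability, so $c^*_n$ is bounded in probability. If $H_0$ holds with true parameter $\vt$, then $K(nS_{n,w})$ is asymptotically uniform, and the level tends to $\alpha$. Under an alternative with finite mean, $nS_{n,w}\to\infty$ in probability by Theorem \ref{power}, and the power tends to one.

\section{Some specific GP distributions and weights}\label{special}

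The remarks of this section are not used in the proofs. By dominated convergence, Assumption \ref{A1} holds if the $q_k$ are continuously differentiable on a neighborhood $\mathcal N$ of $\theta$ and $\sum_k\sup_{\mathcal N}\{(1+k)|q_k|+|\nabla q_k|\}<\infty$. This covers the Katz family, $q_k(\theta)=\theta^k$ with $|\theta|<1$, and the Poisson-Poisson family, $q_k(\theta)=e^{-\theta}\theta^{k+1}/k!$ with $\theta>0$.

\begin{remark}
Suppose that $k^2w_{k-1}$ is bounded, as it is for the negative binomial weights used in \cite{BMJ}. Then $D$ is bounded from $l^2$ to $l^2_w$, and the term $k^2$ can be deleted from the norm \eqref{norm} below. The same proofs then give Theorems \ref{null} and \ref{boot} without $E_\vt X^2<\infty$ and without Assumption \ref{A1} (v).
\end{remark}

\begin{remark}
For $\theta<0$ the Katz law exists only when $-\lambda/\theta$ is an integer, and it is then binomial. So binomial and Poisson members of the Katz family fall outside Assumption \ref{A3}, both here and in \cite{BMJ}. Suppose that $\hat\vt$ and $\vt_n$ are restricted to parameters for which the law exists. The proof of Theorem \ref{boot} then remains valid provided that $GPD(\vt)$ gives positive mass to at least $m+2$ positive integers (see Step 3). This covers the Poisson laws, and the binomial laws with $\theta>-1$ and at least three trials.

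Some condition on the support is necessary. The Katz laws near $\vt=(1/3,-1/3)$ are the Bernoulli laws, with $\lambda=-\theta=\pi/(1-\pi)$ for a success probability $\pi$ near $1/4$. Estimate $\pi$ by $\hat\pi=\bar X+n^{-1}I(\bar X>1/4)$ if $|\bar X-1/4|\le1/8$, and by $\hat\pi=1/4$ otherwise. Assumption \ref{A3} (i)--(iii) holds along Bernoulli laws, with $\psi(x)=(x-\pi)(1-\pi)^{-2}(1,-1)$. Now $S_{n,w}=0$ exactly when $\hat\pi=\bar X$, that is, when $1/8\le\bar X\le1/4$. Hence $P_\vt(S_{n,w}=0)\to1/2$. But on the event $1/4+n^{-1/2}\le\bar X\le3/8$, whose probability has a positive limit, Chebyshev's inequality gives $P_*(S_{n,w}^*=0)\le1/4$.
\end{remark}

\section{Conclusions}\label{concl}

The consistency of the parametric bootstrap for the tests of \cite{BMJ} follows from the ordinary central limit theorem, a coupling and the recursion \eqref{rec}. The coupling only asks that the probabilities and the influence function converge pointwise, and that the second moments of $X$ and of $\psi$ converge. It makes no reference to the form of the statistic, so it can be reused for other tests for count data that depend smoothly on $\hat p$ and $\hat\vt$.

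\appendix
\section{APPENDIX: Proofs}

Besides elementary measure theory and the Slutsky and continuous mapping theorems, we use three textbook facts.
\begin{itemize}\itemsep=0pt
\item[(F1)] If $V_1,V_2,\ldots$ are iid in a separable Hilbert space and $E\|V_1\|^2<\infty$, then $n^{-1/2}\sum_{i=1}^n(V_i-EV_i)$ converges in law to the centered Gaussian element with the covariance of $V_1$ \cite[Theorem 2.7]{Bosq}.
\item[(F2)] The squared norm of a centered Gaussian element of such a space is distributed as $\sum_j\kappa_jN_j^2$, where $\kappa_1\ge\kappa_2\ge\cdots\ge0$ are the eigenvalues of its covariance operator and the $N_j$ are iid standard normal (the Karhunen--Lo\`eve expansion).
\item[(F3)] If real random variables converge in law to a limit with a continuous distribution function, their distribution functions converge uniformly (P\'olya's theorem, \cite[Lemma 2.11]{vdV}).
\end{itemize}
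We also use the inequalities
\begin{equation}\label{young}
\|u\|_w\le\sqrt M\|u\|_2\le\sqrt M\|u\|_1,\qquad \|b*u\|_s\le\|b\|_1\|u\|_s,\quad s=1,2.
\end{equation}
The last one holds because $b*u$ is a combination of shifts of $u$ with coefficients $b_k$.

Let $\HH$ be the separable Hilbert space of pairs $(u,z)$, with $u$ a sequence and $z=(z_0,\ldots,z_m)\in\mathbb R^{m+1}$, normed by
\begin{equation}\label{norm}
\|(u,z)\|^2=\sum_{k\ge0}(1+k^2)u_k^2+|z|^2 .
\end{equation}
This norm dominates $\|u\|_2$ and $\|Du\|_2$. So, under Assumption \ref{A1} (i) and (ii),
\[
L(u,z)=Du-a(\vt)*u+\sum_{j=0}^mz_j\mu_j
\]
is a bounded linear map from $\HH$ to $l^2_w$. For a sample of size $n$ from $GPD(\vt_n)$, write
\[
T_n=(u_n,z_n)=\sqrt n\,\big(\hat p-p(\vt_n),\ \hat\vt-\vt_n\big).
\]

\begin{lemma}\label{delta}
Let Assumption \ref{A1} (i), (ii) and (iv) hold. Suppose that $\vt_n\to\vt$, that $p(\vt_n)\to p(\vt)$ in $l^2$, and that $T_n\toL W$ in $\HH$. Then $nS_{n,w}\toL\|LW\|_w^2$.
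\end{lemma}

\begin{proof}
Let $\vt'_n,\vt''_n\to\vt$. Changing one coordinate at a time, the mean value theorem gives
\[
a_k(\vt_n'')-a_k(\vt_n')=\sum_{j=0}^m(\vt''_{nj}-\vt'_{nj})\,\partial_ja_k(\xi_{jkn}),
\]
with every $\xi_{jkn}$ in the box having opposite corners $\vt_n'$ and $\vt_n''$. Since $\partial_0a_k=q_k$ and $\partial_ja_k=\lambda\partial_jq_k$ for $j\ge1$, Assumption \ref{A1} (ii) and (iv) yield $\sum_k|\partial_ja_k(\xi_{jkn})-\partial_ja_k(\vt)|\to0$. As the two sequences were arbitrary,
\[
\Big\|a(\vt'')-a(\vt')-\sum_{j=0}^m(\vt_j''-\vt_j')\,\partial_ja(\vt)\Big\|_1=o(|\vt''-\vt'|)\qquad\text{as }\vt',\vt''\to\vt .
\]
Because $T_n$ converges in law, $\|u_n\|_2$ and $|z_n|$ are $O_P(1)$, and so $\hat\vt\to\vt$ in probability. Hence, in $l^1$,
\[
a(\hat\vt)=a(\vt)+o_P(1),\qquad \sqrt n\{a(\hat\vt)-a(\vt_n)\}=\sum_{j=0}^mz_{nj}\,\partial_ja(\vt)+o_P(1).
\]
Subtracting \eqref{rec} at $\vt_n$ from the definition of $\hat d$ gives the exact identity
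\[
\sqrt n\,\hat d=Du_n-a(\hat\vt)*u_n-\sqrt n\{a(\hat\vt)-a(\vt_n)\}*p(\vt_n).
\]
By the last two displays and \eqref{young}, $\sqrt n\,\hat d=LT_n+o_P(1)$ in $l^2_w$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
The map $q$ is continuous at $\theta$ in the $l^1$ norm. Under (iv) this is immediate. Under (iii), put $b_k=\min\{1,\sup_{\mathcal N}|q_k-q_k(\theta)|\}$ and choose $\theta_k\in\mathcal N$ with $|q_k(\theta_k)-q_k(\theta)|\ge b_k/2$. Then $\sum_kb_k<\infty$, so $b_k$ bounds $|q_k-q_k(\theta)|$ on $\mathcal N$ for all large $k$, and dominated convergence applies. Thus $a(\hat\vt)\toasP a(\vt)$ in $l^1$.

Almost surely, $\hat p_k\to p_k$ for all $k$ and $\sum_k(1+k)\hat p_k\to\sum_k(1+k)p_k$. By Scheff\'e's lemma, $\hat p\to p$ and $D\hat p\to Dp$ in $l^1$. The result now follows from \eqref{young}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
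The elements $V_i=(e_{X_i},\psi(X_i;\vt))$ are iid in $\HH$, with
\[
E\|V_1\|^2=1+E_\vt X^2+E_\vt|\psi(X;\vt)|^2<\infty,\qquad EV_1=(p(\vt),0).
\]
By (F1),
\begin{equation}\label{clt}
W_n:=\frac1{\sqrt n}\sum_{i=1}^n(V_i-EV_i)\toL W,
\end{equation}
where $W$ is centered Gaussian with the covariance of $V_1$. For $\vt_n\equiv\vt$, Assumption \ref{A2} says that $T_n=W_n+o_P(1)$, so Lemma \ref{delta} applies. Finally, $LV_1=Y(X_1)$, so $LW$ has the law of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Fix a deterministic sequence $\vt_n=(\lambda_n,\theta_n)\to\vt$. Assumption \ref{A3} with a constant sequence gives Assumption \ref{A2}, so \eqref{clt} is available.

\medskip\noindent
\emph{Step 1: the probabilities and the second moment converge.}
By Assumption \ref{A1} (iv), $a(\vt_n)\to a(\vt)$ in $l^1$. By \eqref{ode}, $p_0=\exp\{-\sum_ka_k/(k+1)\}$, so $p_0(\vt_n)\to p_0(\vt)$. Induction in \eqref{rec} then gives $p_k(\vt_n)\to p_k(\vt)$ for every $k$.

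Differentiating \eqref{ode} gives $g'+g''=(\lambda G+\lambda^2G^2+\lambda G')g$ on $[0,1)$. As $t\uparrow1$, the left side increases to the second moment, so
\[
E_\vt X^2=\lambda G(1;\theta)+\lambda^2G(1;\theta)^2+\lambda G'(1-;\theta),
\]
and the same holds at $\vt_n$, with $+\infty$ allowed on both sides. Now $G(1;\theta_n)\to G(1;\theta)$ by (iv), and by (v)
\[
\sup_{0\le t<1}|G'(t;\theta_n)-G'(t;\theta)|\le\sum_kk|q_k(\theta_n)-q_k(\theta)|\to0 .
\]
Therefore $E_{\vt_n}X^2\to E_\vt X^2$.

\medskip\noindent
\emph{Step 2: coupling.}
Let $F_n$ and $F$ be the distribution functions of $GPD(\vt_n)$ and $GPD(\vt)$, and let $U_1,U_2,\ldots$ be iid uniform on $(0,1)$. In this step the two samples are $X_{ni}=\min\{k:F_n(k)\ge U_i\}$ and $X_i=\min\{k:F(k)\ge U_i\}$. Put
\[
V_{ni}=(e_{X_{ni}},\psi(X_{ni};\vt_n)),\qquad V_i=(e_{X_i},\psi(X_i;\vt)).
\]
Almost surely $F(X_1-1)<U_1<F(X_1)$, and then $X_{n1}=X_1$ for all large $n$ by Step 1. With Assumption \ref{A3} (iii), this shows that $V_{n1}\to V_1$ almost surely. By Step 1 and Assumption \ref{A3} (ii),
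\[
E\|V_{n1}\|^2=1+E_{\vt_n}X^2+E_{\vt_n}|\psi(X;\vt_n)|^2\to E\|V_1\|^2 .
\]
Fatou's lemma, applied to $2\|V_{n1}\|^2+2\|V_1\|^2-\|V_{n1}-V_1\|^2\ge0$, now gives $E\|V_{n1}-V_1\|^2\to0$. In particular, taking means, $p(\vt_n)\to p(\vt)$ in $l^2$. For each $n$ the differences $V_{ni}-V_i$ are iid, so their variances add and
\[
E\Big\|\frac1{\sqrt n}\sum_{i=1}^n(V_{ni}-EV_{ni})-W_n\Big\|^2\le E\|V_{n1}-V_1\|^2\to0 .
\]
By Assumption \ref{A3} (i), the normalized sum on the left equals $T_n+o_P(1)$. Hence $T_n\toL W$ by \eqref{clt}, and Lemma \ref{delta} gives
\begin{equation}\label{moving}
nS_{n,w}\toL\|Z\|_w^2\qquad\text{under }P_{\vt_n}.
\end{equation}

\medskip\noindent
\emph{Step 3: $K$ is continuous.}
First, $GPD(\vt)$ has infinite support. Suppose instead that it has a largest value $x_0$. Then $x_0\ge1$, because $E_\vt X=\lambda G(1;\theta)\ne0$. For a large integer $r>x_0$, the law with parameter $((1+1/r)\lambda,\theta)$ exists, and by \eqref{ode} its pgf is $g^{1+1/r}$. Its $r$-fold convolution thus has largest value $(r+1)x_0$. So its own largest value is $x_0+x_0/r$, which is not an integer, a contradiction.

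For $x\ge1$, the first nonzero entry of $\phi(x)=xe_{x-1}-a(\vt)*e_x$ is in position $x-1$, so $\phi(1),\phi(2),\ldots$ are linearly independent. If $Y(x)=0$, then $\phi(x)$ lies in the span of $\mu_0,\ldots,\mu_m$. Hence $Y$ vanishes at no more than $m+1$ positive integers. Since $E_\vt Y(X)=L(p(\vt),0)=0$ by \eqref{rec}, it follows that $E\|Z\|_w^2=E_\vt\|Y(X)\|_w^2>0$. Thus $\kappa_1>0$ in (F2), and $\|Z\|_w^2$ is distributed as the sum of the atomless variable $\kappa_1N_1^2$ and an independent one. It therefore has no atoms.

\medskip\noindent
\emph{Step 4: conclusion.}
Let $\rho_n(\vt')=\sup_x|P_{\vt'}(nS_{n,w}\le x)-K(x)|$. By \eqref{moving}, Step 3 and (F3), $\rho_n(\vt_n)\to0$ for every sequence $\vt_n\to\vt$. Equivalently, for each $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that $\rho_n(\vt')<\varepsilon$ whenever $n\ge n_0$ and $|\vt'-\vt|<\delta$. Hence $\hat\vt\toasP\vt$ implies $\rho_n(\hat\vt)\toasP0$. The supremum in the theorem is at most $\rho_n(\hat\vt)+\rho_n(\vt)$, which completes the proof.
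\end{proof}

\end{document}
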